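# Sparse Additive Decision Boundaries: Minimax Rates in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study high dimensional classification when the Bayes rule is the sign of a sparse additive function with a nondegenerate zero set. The class probability need not be smooth, continuous or additive. We show that the additive hinge loss classifier can be inconsistent in this model, and we construct a replacement, the localized additive machine (LAM). For fixed sparsity $s$, it attains the minimax excess risk up to powers of $\log n$, in both the sample size $n$ and the dimension $d$, and it selects no irrelevant variable. With twice smooth components and bounded label noise, the rate is $n^{-2/3}+(\log d)/n$. If the class probability is close to an unknown monotone function of the discriminant, as under random label flips, the running time is linear in $d$ and polynomial in $n$, with a degree that does not depend on $s$. In general a screening step adds $O(d^sn)$ operations, and the exponent $s$ is necessary for statistical query algorithms.

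## 1 Introduction

One attraction of the support vector machine is that it looks for a decision boundary without modeling class probabilities. To carry this idea into high dimensional nonparametric problems, Zhao and Liu (2012) introduced the sparse additive machine (SAM), which minimizes a penalized hinge loss over additive functions. In their simulations, the label is the sign of a sparse additive function, flipped with probability 0.1. Their theorem controls the hinge risk relative to the best additive function. This does not control the distance to the Bayes risk: with the same label noise, the best additive function can be a constant (Proposition 3.1). It therefore remains to decide whether a sparse additive boundary can be learned efficiently, at the rate of a one-dimensional problem.

We show that it can. Suppose that the discriminant has at most $s$ components of smoothness $\alpha>1$, and that the signal in the labels vanishes to order $\theta\ge0$ at the boundary. The case $\theta=0$ is bounded (Massart) noise. We prove that the minimax excess risk is

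$$
n^{-\frac{(1+\theta)\alpha}{(1+2\theta)\alpha+1}}+\Big(\frac{\log d}{n}\Big)^{\frac{1+\theta}{1+2\theta}} \tag{1}
$$

up to powers of $\log n$, and that a polynomial-time algorithm attains it. As in Section 3 of Zhao and Liu (2012), $s$ is a constant. It enters neither exponent in (1), nor the exponent of $n$ in the running time.

Earlier work has at least one of three limitations. (i) It models the regression function. This is true of the minimax theory of sparse additive regression (Koltchinskii and Yuan, 2010; Raskutti et al., 2012), of sparse additive logistic classification (Abramovich, 2024), and of additive models with an unknown smooth link (Horowitz and Mammen, 2007). (ii) It needs a global nonconvex minimization. This is true of the optimal boundary estimators of Mammen and Tsybakov (1999) and Tsybakov (2004). The closest statistical result is that of Hu et al. (2022), who obtain optimal rates for compositional boundaries under a two-sided noise condition by minimizing the 0–1 loss over neural networks. (iii) It does not exploit additivity. Dyadic trees (Scott and Nowak, 2006) are computable in fixed dimension, but their exponent deteriorates with the number of relevant variables. For $s\ge3$, we know of no earlier polynomial-time method attaining the first term of (1), even with known relevant variables and a constant positive flip probability.

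Our algorithm borrows several ideas. Learning from a thin band around the current boundary comes from work on noisy halfspaces (Awasthi et al., 2015; Zhang et al., 2020). Updating a log-concave density, and analyzing it by a volume argument, comes from Paes Leme et al. (2022). Our greedy screening uses a potential argument like that of Bresler (2015). The difficulty here is that an additive boundary does not identify its coefficients. For example, $x_1-x_2$ and $\phi(x_1)-\phi(x_2)$ have the same sign for every increasing $\phi$. We therefore let the spread of the density set the band width separately at each point. The number of samples then needs to be only nearly linear in the number of basis functions, as (1) requires.

Section 2 states the model and Section 3 defines the estimator. Section 4 gives and analyzes its subroutines. Section 5 proves the main theorem, and Section 6 proves the lower bounds.

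## 2 Notations and Assumptions

We observe $n$ independent copies of $(X,Y)\in[0,1]^d\times\{-1,1\}$. Let $m(x)=\mathbb E(Y\mid X=x)$. The excess misclassification risk of a function $f$ is

$$
\mathcal E(f)=\mathbb E\big[|m(X)|\,1\{\operatorname{sign}f(X)\ne\operatorname{sign}m(X)\}\big].
$$

Fix $\alpha>1$, $\theta\ge0$, $B\ge2$ and an integer $s\ge2$. Assume $d>s$, and put

$$
q=1+\theta,\qquad \kappa=1+2\theta .
$$

For functions on $[0,1]$, $\|\cdot\|_\kappa$ is the Lebesgue $L_\kappa$ norm. The norm $\|\cdot\|_{C^\alpha}$ is the maximum of the supremum norms of the derivatives up to order $k=\lceil\alpha\rceil-1$ and the $(\alpha-k)$-Hölder constant of the $k$-th derivative. Let $\mathcal P$ be the class of distributions for which some $f^*$ satisfies the following.

**(A1)** $f^*(x)=b+\sum_jf_j(x_j)$, where $f_j(0)=0$ and $\|f_j\|_{C^\alpha}\le B$. The set $S=\{j:f_j\not\equiv0\}$ has at most $s$ elements, and $f^*$ has a zero.

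**(A2)** If $|f^*(x)|\le1/B$, then some $i$ has $x_i\in[1/B,1-1/B]$ and $|f_i'(x_i)|\ge1/B$.

**(A3)** $X$ has a density. The conditional density of each $X_j$ given the other coordinates $X_{-j}$ lies in $[1/B,B]$.

**(A4)** $m$ has the sign of $f^*$, and $B^{-1}|f^*|^\theta\le|m|\le B|f^*|^\theta$.

For a given $f^*$, (A2) holds with some $B$ as soon as every zero has an interior coordinate with a nonzero partial derivative. Both discriminants simulated by Zhao and Liu have this property. Assumption (A3) allows dependent designs. By the chain rule, it implies that $X_S$ has density at least $B^{-s}$. Assumption (A4) is a noise condition of the type used by Castro and Nowak (2008). Within its bounds, $m$ may depend arbitrarily on all $d$ variables.

Let $\mathcal P_{\rm mon}\subset\mathcal P$ consist of the distributions with

$$
\mathbb E|m(X)-G(f^*(X))|\le c_0
$$

for some nondecreasing $G$. Here $c_0=c_0(\alpha,\theta,s,B)>0$ is fixed in Lemma 5.3. The link $G$ is unknown and may be discontinuous, so random label flips are included.

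Constants $c,C$ depend only on $(\alpha,\theta,s,B)$, which the algorithm knows. The symbol $\asymp$ means equality up to such constants. Running time counts real arithmetic operations and evaluations of elementary functions. Besides standard concentration and testing inequalities, we use two published facts.

**(F1)** (de Boor, 2001.) For $\psi\in C^\alpha$ there is a spline $u$ of degree $\lceil\alpha\rceil$ on $p$ equal cells with $\|\psi^{(k)}-u^{(k)}\|_\infty\le Cp^{k-\alpha}\|\psi\|_{C^\alpha}$ for $k=0,1$. The supremum norm of a spline is comparable to its largest B-spline coefficient.

**(F2)** (Lovász and Vempala, 2006, 2007.) Affine images of log-concave laws are log-concave, and a real log-concave variable satisfies $\mathbb E|u|^k\le(Ck)^k(\mathbb Eu^2)^{k/2}$. Suppose a convex body with a membership test lies between two given concentric balls and carries a density with a concave Lipschitz logarithm. Then one can sample from it within total variation $\epsilon$ in time polynomial in the dimension, the ratio of the radii, the Lipschitz constant times the diameter, and $1/\epsilon$.

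## 3 Localized Additive Machine

We first show why the hinge loss has to be replaced. For a set $S$ of size $s$, let

$$
f_S(x)=\tfrac1{256}-\sum_{j\in S}\big(x_j-\tfrac18\big)^2,\qquad D_S=\{f_S>0\},
$$

and let $V$ be the volume of $D_S$. Let $\chi=1$ on $[0,1/4)$ and $\chi=-1/3$ on $[1/4,1]$. Define

$$
W_S(x)=1\{(x\bmod \tfrac14)\in D_S\}\prod_{j\in S}\chi(x_j).
$$

Then $W_S=1$ on $D_S$ and $W_S\in[-1/3,1/9]$ elsewhere. Its integral along any coordinate in $S$ is zero.

**Proposition 3.1** *Let $X$ be uniform, and let $Y$ be $\operatorname{sign}f_S(X)$ flipped with probability $0.1$. Every integrable additive $f$ satisfies*

$$
\mathbb E(1-Yf(X))_+-\mathbb E(1+Y)_+\ge\tfrac1{200}\,\mathbb E|f(X)+1|.
$$

*Hence any sequence of additive functions whose hinge risk tends to the additive optimum has excess misclassification risk tending to $0.8V>0$.*

**Proof** At the prediction $-1$, the conditional hinge risk has subdifferential $[-0.9,-0.8]$ on $D_S$ and $[-0.1,0.8]$ elsewhere. The number $-0.85W_S(x)$ lies in the relevant interval, at distance at least $1/200$ from its ends. So predicting $t$ instead of $-1$ adds at least $-0.85W_S(x)(t+1)+|t+1|/200$ to the conditional risk. Since $s\ge2$, $W_S$ is orthogonal to every additive function, and the inequality follows. Along a minimizing sequence, therefore, $\mathbb P(f(X)\ge0)\to0$. ∎

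To define the LAM, put

$$
\epsilon_n=\Big(\frac{\log^3n}{n}\Big)^{\frac{\alpha}{\kappa\alpha+1}}+\Big(\frac{\log^2n\,\log d}{n}\Big)^{\frac1\kappa},\qquad r=C_2\epsilon_n,\qquad p=\lceil C_1r^{-1/\alpha}\rceil .
$$

We first choose two small constants $\delta$ and $R_0$, then a large $C_1$, and then a large $C_2$. In the estimates of Section 4.4, $c$ and $C$ do not depend on these four choices. If $\epsilon_n$ exceeds a small constant, the algorithm returns $\widehat f=0$ and $\widehat S=\emptyset$, and our guarantees are trivial. We may thus assume that $r$ is small and $n$ is large.

Split the sample into blocks of size $N=\lfloor n/(20\log^2n)\rfloor$, and let $\Lambda=p\log n+\log d$. For any prescribed constant $c'>0$, a large $C_2$ ensures

$$
\Lambda/N\le c'r^\kappa. \tag{2}
$$

Divide $[0,1]$ into $p$ equal cells. Let $\psi^\sharp(z)$ be the supremum of $|\psi|$ over the cell containing $z$. On each cell, take a uniform $r$-net, containing zero, of the polynomials of degree less than $\alpha$ bounded by $(s+5)R_0$. It can be chosen with at most $(C/r)^{\lceil\alpha\rceil}$ elements. Let $\mathcal Q$ be the set of piecewise polynomials obtained by choosing one element on each cell. Then $\log|\mathcal Q|\le Cp\log n$. By Taylor's theorem, any function $f_j+\text{constant}$ bounded by $(s+4)R_0$ is uniformly within $2r$ of a member of $\mathcal Q$.

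By the Arzelà–Ascoli theorem, a fixed finite set of polynomials approximates every possible $f_j$ and its derivative uniformly within $R_0$. A fixed finite grid approximates $b$ within $R_0$. A *start* consists of a set $A$ of at most $s$ variables and a function $f^\circ=b^\circ+\sum_{j\in A}f^\circ_j$ built from these finite sets. The estimator is as follows.

1. Screen the variables down to a set $A_0$ of constant size (Section 4.1).
2. For every start with $A\subset A_0$, run one *stage* at each scale $R=R_0,R_0/2,\dots$ with $R\ge\delta^{-4}r$. A stage fits a function (Section 4.2) and then enlarges $A$ (Section 4.3). Abandon the start if $|A|$ exceeds $s$. Otherwise keep the sparse part $g$ of its last fit.
3. Let $\widehat f$ be the kept function with the fewest errors on a new block, or zero if none was kept.
4. On another new block, replace $X_j$ by an independent uniform variable. Let $\widehat S$ contain those $j$ for which this changes $\operatorname{sign}\widehat f$ on a fraction at least $2C_3r$ of the block. The constant $C_3$ is fixed in Section 5.

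For the analysis, let $J=\{j:\|f_j'\|_\infty>R_0\}$. Fix one start with $A=J$ that approximates $b$ and each $f_j$, $j\in J$, as above, and call it the *good start*. Call a pair $(A,R)$ *valid* if $J\subset A\subset S$ and each $j\notin A$ has a constant $\mu_j$ such that

$$
\phi_j=f_j-\mu_j\quad\text{satisfies}\quad\|(\phi_j^\sharp-R)_+\|_\kappa\le r. \tag{3}
$$

Thus the missing components have size at most $R$, apart from small spikes. Since $\|f_j\|_\infty\le R_0$ for $j\notin J$, we may always take $|\mu_j|\le R_0$, with $\mu_j=0$ for $j\notin S$. The pair $(J,R_0)$ is valid.

## 4 Computational Algorithm

### 4.1 Screen the Variables

Screening uses one block and has two versions.

*Exhaustive screening* minimizes the empirical error over all histogram classifiers that use $s$ variables and have mesh $1/M$, for a large constant $M$. It returns the variables of the minimizer. Majority voting in each histogram cell solves this problem in time $Cd^sn$.

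*Greedy screening* starts with the trivial partition of $[0,1]^d$. Let $e_i$ be $y_i$ minus the mean label in the part containing $x_i$, and let $\epsilon$ be a small constant. While some $j$ and $t$ satisfy

$$
\Big|N^{-1}\sum_ie_i1\{x_{ij}>t\}\Big|>\epsilon,
$$

split every part by the test $x_j>t$ and recompute the $e_i$. Return the variables used. By the Cauchy–Schwarz inequality, each split lowers $N^{-1}\sum e_i^2$ by more than $\epsilon^2$. So there are at most $\epsilon^{-2}$ splits, and the time is $Cdn\log n$.

### 4.2 Fit Near the Boundary

Fix $(A,R)$. We keep one distribution for the variables in $A$ and another for the remaining variables.

Write $g_\beta=f^\circ+\sum_{j\in A}u_j(x_j)$, where the $u_j$ are splines as in (F1) and $\beta\in\mathbb R^D$ lists their B-spline coefficients. Here $D\le Cp$. Let $K$ be the convex body defined by $\|u_j\|_\infty,\|u_j'\|_\infty\le(s+3)R_0$ for all $j\in A$. With $[\cdot]_R$ denoting truncation to $[-R,R]$, let

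$$
\mathcal H=\{x\mapsto s[Q(x_j)]_R:\ j\notin A,\ Q\in\mathcal Q\},
$$

indexed by the pairs $(j,Q)$.

A *pass* starts from the uniform distributions on $K$ and $\mathcal H$ and reads one block. Before reading $(x_t,y_t)$, let $g^{(t)}(x)$ and $v_t(x)$ be the mean and standard deviation of $g_\beta(x)$, estimated as described below. Let $h^{(t)}$ be the mean of the current distribution on $\mathcal H$. Set

$$
f^{(t)}=g^{(t)}+h^{(t)},\qquad\sigma_t=R+v_t,\qquad\lambda_t=\delta\,\sigma_t^\theta\,1\{|f^{(t)}|\le\delta^2\sigma_t\}.
$$

With all functions evaluated at $x_t$, multiply the density of $\beta$ by

$$
\exp\{\lambda_ty_tu-C_0\lambda_t^2\rho(u)\},\qquad u=\frac{g_\beta-g^{(t)}}{\sigma_t},\quad\rho(u)=\sqrt{1+u^2}-1, \tag{4}
$$

where $C_0$ is an absolute constant. Multiply the weight of each $h\in\mathcal H$ by $\exp(\lambda_ty_th/\sigma_t)$. Then normalize both distributions.

A stage runs $\lceil5\log n\rceil$ passes on separate blocks. Among all their iterates, it selects the function $f=g+h$ with the fewest errors on a further block.

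Given $j$, the weights on $\mathcal H$ factor over the $p$ cells. Hence $h^{(t)}$ is computable in time $Cdn^{O(\alpha)}$. Since $\rho$ is convex, the density on $K$ stays log-concave, and its logarithm has Lipschitz constant $Cn^{O(1)}$. By (F1), $K$ lies between centered cubes of sides $cR_0/p$ and $C$. So (F2) applies.

We take $g^{(t)}$ and $v_t$ to be the empirical mean and standard deviation over $Cn^{O(1)}$ draws of $\beta$. Apply Chebyshev's inequality to the empirical mean and covariance of $\beta$ in isotropic position. With probability at least $1-n^{-5}$, simultaneously for all $x$,

$$
|g^{(t)}-\mathbb E_\beta g_\beta|\le N^{-1}\sqrt{\operatorname{Var}_\beta g_\beta},\qquad\tfrac12\operatorname{Var}_\beta g_\beta\le v_t^2\le2\operatorname{Var}_\beta g_\beta. \tag{5}
$$

In the analysis we substitute the exact moments whenever (5) fails. This changes the execution from the good start with probability at most $n^{-4}$.

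### 4.3 Backfit the Remaining Variables

The selected fit has the form $f=g+\sum_{j\notin A}h_j(x_j)$, where $\sum_j\|h_j\|_\infty\le sR$. Take a new block. For each $j\notin A$, let $\widehat Q_j\in\mathcal Q$ minimize the number of errors of

$$
\operatorname{sign}\{f(x)-h_j(x_j)+Q(x_j)\}.
$$

The problem separates over cells, so all the $\widehat Q_j$ are found in time $Cdn^{O(\alpha)}$. Add $j$ to $A$ unless some $\mu\in r\mathbb Z\cap[-1,1]$ satisfies

$$
\big\|\big((\widehat Q_j-\mu)^\sharp-R/8\big)_+\big\|_\kappa\le r/2. \tag{6}
$$

### 4.4 Convergence Analysis

We compare boundaries along short coordinate segments. Choose a constant $\ell\le1/B$ such that every $f_i'$ changes by at most $1/(2B)$ over distances up to $\ell$. Put $\tau=\ell/(8B)$ and $J^*=\{i:\|f_i'\|_\infty\ge1/B\}$.

A *needle* is a segment in the cube on which $x_{-i}$ is fixed and $x_i$ ranges over $[(k-1)\ell/2,(k+2)\ell/2]$, for some $i\in J^*$ and integer $k$. We require that $|f_i'|\ge1/(2B)$ on the segment, and that $f^*\ge\tau$ at one end and $f^*\le-\tau$ at the other. Let $\nu$ be the measure on needles obtained by summing, over $(i,k)$, the law of $X_{-i}$ restricted to the needles of that type.

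Every $x$ with $|f^*(x)|\le\tau$ lies on a needle. To see this, take $i$ from (A2) and a segment whose middle third contains $x_i$. Almost every point lies on at most $3s$ needles. So for $\psi\ge0$, (A3) gives

$$
B^{-1}\,\mathbb E\big[\psi1\{|f^*|\le\tau\}\big]\le\int\Big(\int_L\psi\Big)\,d\nu(L)\le3sB\,\mathbb E\psi. \tag{7}
$$

Since $f^*$ is Lipschitz and has a zero, $\mathbb P(|f^*|\le\tau)\ge c$. The total mass of $\nu$ is therefore between $c$ and $C$.

Put $\eta=6s^2R_0$, and take $R_0$ small enough that $\eta\le\tau/4$. In particular $\emptyset\ne J^*\subset J$. Call $F$ *admissible* if $\|F-f^*\|_\infty\le\eta$ and $F-f^*$ is $\eta$-Lipschitz in each coordinate of $J^*$. On each needle $L$, such an $F$ is monotone with absolute slope in $[1/(4B),2B]$. It has a unique zero $t_F(L)$, at distance at least $3\tau/(8B)$ from the ends. Define

$$
\Delta(F,F')=\|t_F-t_{F'}\|_{L_q(\nu)}.
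$$

**Lemma 4.1** *Let $F$ and $F'$ be admissible.*

*(a) $\mathbb P(|F|\le t)\le Ct$ for all $t>0$.*

*(b) $\mathbb E[|F'|^\theta1\{FF'<0\}]\asymp\Delta(F,F')^q$. In particular, $\mathcal E(F)\asymp\Delta(F,f^*)^q$.*

*(c) $\Delta(F,F')\le C\|F-F'\|_\infty$. If $a$ is a constant and $F+a$, $F'+a$ are admissible, then*

$$
\Delta(F,F+a)\ge c|a|,\qquad\Delta(F+a,F'+a)\le C\Delta(F,F')+C\eta|a|.
$$

*(d) Let $\sigma:[0,1]^d\to(0,1]$ be 1-Lipschitz in each coordinate of $J^*$. Let $0<\gamma\le\tau/2$ and $U=\{|F|\le\gamma\sigma\}$. If $\psi\ge0$ does not depend on the coordinates in $J^*$, then*

$$
\mathbb E\big[1_U|f^*|^q/\sigma\big]\ge c\gamma\,\mathcal E(F),\qquad\mathbb E\big[1_U\psi/\sigma\big]\le C\gamma\,\mathbb E\psi.
$$

**Proof** In (a) we may assume $t\le\tau/2$. The events in (a), (b) and (d) then lie in $\{|f^*|\le\tau\}$, so (7) reduces each claim to needles. On a needle, $\{|F|\le t\}$ has length at most $8Bt$. The integral of $|F'|^\theta$ between the two zeros is comparable to $|t_F-t_{F'}|^q$. This proves (a) and (b).

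The slope bounds give $|t_F-t_{F'}|\asymp|(F-F')(t_F)|$, which proves the first two claims of (c). For the third, adding $a$ moves $t_F$ by at most $4B|a|$, and $F-F'$ is $2\eta$-Lipschitz on the needle.

For (d), let $\sigma_0=\sigma(t_F)$. If $t\in U$, then $|t-t_F|/(4B)\le\gamma(\sigma_0+|t-t_F|)$. Hence $|t-t_F|\le8B\gamma\sigma_0\le\sigma_0/2$ and $\sigma(t)\asymp\sigma_0$. Thus $\int_L1_U/\sigma\le C\gamma$. Since $\psi$ is constant on needles, (7) gives the second inequality.

Conversely, the interval $|t-t_F|\le\gamma\sigma_0/(4B)$ lies in $L\cap U$. On the half of it that points away from $t_{f^*}$, we have $|f^*|\ge|t_F-t_{f^*}|/(2B)$. Integrating and using (b) gives the first inequality. ∎

**Lemma 4.2** *Every $f$ satisfies $\mathbb P(\operatorname{sign}f\ne\operatorname{sign}f^*)\le C\mathcal E(f)^{1/q}$. Among $k$ fixed functions, one with the fewest errors on a block has excess risk at most*

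$$
3\min\mathcal E+C\{\log(kn)/N\}^{q/\kappa}
$$

*with probability at least $1-n^{-3}$.*

**Proof** By Lemma 4.1(a) and (A4), the disagreement probability is at most $Ct+Bt^{-\theta}\mathcal E(f)$. Take $t=\mathcal E(f)^{1/q}$. The resulting bound also controls the variance of the excess loss. Let $a=\log(kn)/N$, which we may assume is at most one. By Bernstein's inequality, each empirical excess risk differs from its mean $\mathcal E$ by at most

$$
C\sqrt{a\,\mathcal E^{1/q}}+Ca\le\mathcal E/2+Ca^{q/\kappa},
$$

simultaneously over the $k$ functions. The claim follows. ∎

For the rest of this section we use the good start and assume that $(A,R)$ is valid, with $r\le\delta^4R$.

Every iterate $f^{(t)}$ and its sparse part $g^{(t)}$ are admissible. An iterate remains admissible if a component $h_j$ is replaced by a constant of size at most $(s+5)R_0$. Indeed, the uniform distance to $f^*$ is at most $(s^2+6s+6)R_0\le\eta$. In the coordinates of $J^*\subset A$, the difference is $(s+4)R_0$-Lipschitz. Standard deviation is a seminorm, so $v_t\le s(s+3)R_0$ and $v_t$ is $(s+3)R_0$-Lipschitz in each coordinate. Hence Lemma 4.1(d) applies to $\sigma_t$.

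**Lemma 4.3** *For a suitable $C_0$ and all small $\delta$, every $\beta^*\in K$ and $h^*\in\operatorname{conv}\mathcal H$ satisfy, in every pass,*

$$
\sum_{t=1}^N\left[\lambda_ty_t\frac{g_{\beta^*}+h^*-f^{(t)}}{\sigma_t}-C_0\lambda_t^2\frac{|g_{\beta^*}-g^{(t)}|}{\sigma_t}+\lambda_t^2\frac{v_t^2-s^2R^2/2}{\sigma_t^2}\right]\le C\Lambda, \tag{8}
$$

*where the $t$-th term is evaluated at $x_t$.*

**Proof** Drop the index $t$, and consider $u$ in (4) under the current density. It is log-concave. By (5), $|\mathbb Eu|\le2/N$, and $a^2=\mathbb Eu^2$ lies in $[v^2/(2\sigma^2),4]$. Since $\rho(u)\ge u^2/(2+|u|)$, the Cauchy–Schwarz inequality and (F2) give

$$
\mathbb E\rho(u)\ge\frac{a^4}{\mathbb E[u^2(2+|u|)]}\ge ca^2 .
$$

For small $\delta$, (F2) also gives $\mathbb E[u^2e^{2\lambda|u|}]\le Ca^2$. If $C_0\delta\le1$, the exponent in (4) is at most $2\lambda|u|$ in absolute value. Using $e^z\le1+z+z^2e^{|z|}/2$, the normalizing factor of the update is at most

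$$
1+2/N-(cC_0-C)\lambda^2a^2\le\exp(2/N-\lambda^2v^2/\sigma^2),
$$

once $C_0$ is large enough that $cC_0-C\ge2$.

Let $T(\beta)$ be the sum of the exponents in (4). The product of the normalizing factors equals the average of $e^T$ over $K$. The set $(1-R/N)\beta^*+(R/N)K$ occupies a fraction $(R/N)^D$ of $K$. On this set $\|g_\beta-g_{\beta^*}\|_\infty\le R/N$, so $T(\beta)\ge T(\beta^*)-2$. Therefore

$$
T(\beta^*)+\sum_t\lambda_t^2v_t^2/\sigma_t^2\le D\log(N/R)+4 .
$$

For the weights on $\mathcal H$, Hoeffding's lemma bounds the logarithm of the $t$-th normalizing factor by $\lambda_ty_th^{(t)}/\sigma_t+\lambda_t^2s^2R^2/(2\sigma_t^2)$. Hence, first for $h^*\in\mathcal H$ and then for convex combinations,

$$
\sum_t\left[\lambda_ty_t\frac{h^*-h^{(t)}}{\sigma_t}-\frac{\lambda_t^2s^2R^2}{2\sigma_t^2}\right]\le\log(d|\mathcal Q|).
$$

Add the two bounds and use $\rho(u)\le|u|$. ∎

The positive term $\lambda_t^2v_t^2/\sigma_t^2$ in (8) will cancel the losses incurred where the band is wide.

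**Lemma 4.4** *With probability at least $1-2n^{-3}$, the selected fit satisfies $\mathcal E(f)\le C\delta R^q$.*

**Proof** We first construct a comparator. The function $f^*-\sum_{j\notin A}\phi_j-f^\circ$ is additive in the variables of $A$. After its constant term is absorbed into one component, all its components and their derivatives are bounded by $(s+2)R_0$. By (F1) with $C_1$ large, some $\beta^*\in K$ approximates each component within $r$.

For $j\in S\setminus A$, choose $Q_j\in\mathcal Q$ within $2r$ of $\phi_j$. Let $h^*=\sum_{j\in S\setminus A}[Q_j]_R$, which belongs to $\operatorname{conv}\mathcal H$. Then

$$
|g_{\beta^*}+h^*-f^*|\le e:=2sr+\sum_{j\in S\setminus A}(\phi_j^\sharp(x_j)-R)_+ .
$$

The function $e$ does not depend on the coordinates in $A$. By (3) and (A3), $\mathbb Ee^\kappa\le Cr^\kappa$.

Fix $t$, write $\sigma=\sigma_t$, and put

$$
\xi=|f^*|/\sigma,\qquad\zeta=e/\sigma,\qquad w=R/\sigma\le1.
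$$

The $t$-th term of (8) vanishes outside $U=\{|f^{(t)}|\le\delta^2\sigma\}$. On $U$,

$$
|g_{\beta^*}-g^{(t)}|/\sigma\le\xi+\zeta+\delta^2+2sw,\qquad v_t^2/\sigma^2\ge1-2w.
$$

By (A4), the expectation of this term given the past and $x_t\in U$ is at least $\delta\sigma^{2\theta}\Gamma$, where

$$
\Gamma=\xi^q/B-B\xi^\theta(\zeta+\delta^2)-C_0\delta(\xi+\zeta+\delta^2)+\delta-C\delta w .
$$

For small $\delta$,

$$
\begin{aligned}
B\xi^\theta(\zeta+\delta^2)&\le\xi^q/(4B)+C\zeta^q+C\delta^2,\\
C_0\delta\xi&\le\delta/4+\xi^q/(4B),\\
C_0\delta\zeta&\le\delta/4+C\zeta^q,\\
C\delta w&\le\delta/4+C'\delta w^\kappa,\\
\zeta^q&\le\delta^2+\delta^{-2}\zeta^\kappa .
\end{aligned}
$$

The first line is Young's inequality. Each of the others follows by considering whether its left side exceeds the first term on its right. Since $\delta/4\ge C\delta^2$ for small $\delta$, we obtain

$$
\Gamma\ge\xi^q/(2B)-C\delta^{-2}\zeta^\kappa-C\delta w^\kappa.
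$$

Using $\sigma\ge R$ and $\kappa=1+2\theta$,

$$
\delta\sigma^{2\theta}\Gamma\ge\frac{c\delta R^\theta|f^*|^q-C\delta^{-1}e^\kappa-C\delta^2R^\kappa}{\sigma}.
$$

Apply Lemma 4.1(d) with $\gamma=\delta^2$. The expectation of the $t$-th term given the past is at least

$$
c\delta^3R^\theta\,\mathcal E(f^{(t)})-C\delta r^\kappa-C\delta^4R^\kappa .
$$

Now take expectations in (8). By (2) and $r^\kappa\le\delta^4R^\kappa$,

$$
\mathbb E\Big[N^{-1}\sum_t\mathcal E(f^{(t)})\Big]\le C\delta R^{\kappa-\theta}=C\delta R^q .
$$

By Markov's inequality, each pass contains an iterate with excess risk at most $2C\delta R^q$ with probability at least $1/2$. So some pass does, with probability at least $1-n^{-3}$. Lemma 4.2 and (2) finish the proof, since $r^q\le\delta R^q$. ∎

**Theorem 4.5** *Let $A'$ be the set obtained by backfitting. If $\delta$ and $R_0$ are small enough, then $(A',R/2)$ is valid with probability at least $1-3n^{-3}$.*

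**Proof** Condition on a fit satisfying Lemma 4.4. Fix $j\notin A$, and write $\phi=\phi_j$ and $F=f-h_j$. Let $f^*_z$ be $f^*$ with its $j$-th argument fixed at $z$. This function is admissible. By (A3), the law of $X$ is within a factor $B$ of the product of the law of $X_{-j}$ and Lebesgue measure. So for a cell $I$ and $Q\in\mathcal Q\cup\{h_j\}$, Lemma 4.1(b) shows that the part of $\mathcal E(F+Q(x_j))$ coming from $\{X_j\in I\}$ is comparable to

$$
\int_I\Delta(F+Q(z),f_z^*)^q\,dz. \tag{9}
$$

By (3), $|\phi|\le2R$ on a set of measure at least $1/2$. Summing (9) over the cells with $Q=h_j$, we find $z_0$ in this set with

$$
\Delta(F+h_j(z_0),f^*_{z_0})\le C\delta^{1/q}R.
$$

Let $a=h_j(z_0)-\phi(z_0)$. Then $\|a+\phi\|_\infty\le(s+4)R_0$, so some $Q^*\in\mathcal Q$ is within $2r$ of $a+\phi$. Apply Lemma 4.1(c) with the shift $\phi(z)-\phi(z_0)$. For every $z$, this gives

$$
\Delta(F+Q^*(z),f_z^*)\le C(\delta^{1/q}+\eta)(R+\phi^\sharp(z)). \tag{10}
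$$

For $Q\in\mathcal Q$, let $u_Q$ equal $(Q-Q^*)^\sharp$ on the cells where this exceeds $(R+\phi^\sharp)/40$, and zero elsewhere. Consider a cell with $u_Q>0$. The right side of (10) is there at most $C(\delta^{1/q}+\eta)u_Q$. On the other hand,

$$
\Delta(F+Q(z),F+Q^*(z))\ge c|Q(z)-Q^*(z)|.
$$

For polynomials of bounded degree, the normalized $L_q$ norm on a cell is comparable to the supremum norm. Take $\delta$ and $\eta$ small. The triangle inequality and (9) then show that, on this cell, the risk of $F+Q$ exceeds that of $F+Q^*$ by at least $cu_Q^q/p$. By Lemma 4.1(a), the probability that $X_j$ lies in the cell and the two classifiers disagree is at most $Cu_Q/p$.

Let $Z_Q$ be the 0–1 loss of $F+Q$ minus that of $F+Q^*$, multiplied by $u_Q(X_j)^\theta1\{u_Q(X_j)>0\}$. We have shown that

$$
|Z_Q|\le1,\qquad\mathbb EZ_Q\ge c\|u_Q\|_\kappa^\kappa,\qquad\mathbb EZ_Q^2\le C\|u_Q\|_\kappa^\kappa .
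$$

By Bernstein's inequality, the empirical mean of $Z_Q$ is nonpositive with probability at most $\exp(-cN\|u_Q\|_\kappa^\kappa)$. For $Q=\widehat Q_j$ it is nonpositive, because $\widehat Q_j$ minimizes the error count in every cell. Take a union bound over $(j,Q)$ and use (2). With probability at least $1-n^{-3}$, every $j\notin A$ has $\|u_{\widehat Q_j}\|_\kappa\le r/4$. On this event,

$$
(\widehat Q_j-a-\phi)^\sharp\le u_{\widehat Q_j}+\frac{R+\phi^\sharp}{40}+2r\le\frac R{16}+e_j,\qquad\|e_j\|_\kappa\le\frac r2, \tag{11}
$$

where $e_j=u_{\widehat Q_j}+(\phi^\sharp-R)_+/40$.

If $j\notin S$, then $\phi=0$, and (11) gives (6) for the grid point $\mu$ nearest to $a$. Thus $A'\subset S$. If $j\notin A'$, then (6) and (11) bound $(\phi+a-\mu)^\sharp$ by $3R/16$ plus a nonnegative function of $L_\kappa$ norm at most $r$. This implies (3) at scale $R/2$. ∎

## 5 Theoretical Properties

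We measure the strength of a component by $\omega(f_j)=\int_0^1\!\int_0^1|f_j(z)-f_j(z')|\,dz\,dz'$.

**Theorem 5.1** *Run the LAM with exhaustive screening on a distribution in $\mathcal P$, or with greedy screening on a distribution in $\mathcal P_{\rm mon}$. For all $n\ge2$ and $d>s$, its output $\widehat f$ is additive with at most $s$ components. With probability at least $1-1/n$,*

$$
\mathcal E(\widehat f)\le C\left\{\Big(\frac{\log^3n}{n}\Big)^{\frac{(1+\theta)\alpha}{(1+2\theta)\alpha+1}}+\Big(\frac{\log^2n\,\log d}{n}\Big)^{\frac{1+\theta}{1+2\theta}}\right\} \tag{12}
$$

*and*

$$
\{j:\omega(f_j)\ge C\epsilon_n\}\subset\widehat S\subset S.
$$

*With greedy screening the running time is $Cdn^{O(\alpha)}$, where the constant in the exponent is absolute. Exhaustive screening adds $Cd^sn$.*

The bound (12) also holds in expectation, since its right side is at least $c/n$.

The proof needs two more lemmas. Let $X^{(j)}$ be $X$ with its $j$-th coordinate replaced by an independent uniform variable, and put

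$$
I_j(f)=\mathbb P\{\operatorname{sign}f(X)\ne\operatorname{sign}f(X^{(j)})\}.
$$

The law of $X^{(j)}$ is at most $B$ times that of $X$. Hence

$$
|I_j(f)-I_j(f^*)|\le(1+B)\,\mathbb P(\operatorname{sign}f\ne\operatorname{sign}f^*). \tag{13}
$$

**Lemma 5.2** *For every $j$, $I_j(f^*)\ge c\,\omega(f_j)$.*

**Proof** We may assume that $j\in S$ and, at the cost of a factor $B^{-s}$, that $X_S$ is uniform. Let $x^0$ be a zero of $f^*$, and let $i$ be given by (A2) at $x^0$. Write $f^*=\sum_k\psi_k$, where $\psi_k=f_k-f_k(x_k^0)$. The law of $\psi_i(X_i)$ dominates $B^{-1}$ times Lebesgue measure on $[-4\tau,4\tau]$. Independently, $|\sum_{k\ne i,j}\psi_k(X_k)|\le\tau$ with probability at least $c$.

If $j=i$, these facts give $I_j(f^*)\ge c$, which suffices because $\omega(f_j)\le B$. If $j\ne i$, the law of $\sum_{k\ne j}\psi_k(X_k)$ dominates $c$ times Lebesgue measure on $[-\tau,\tau]$. So $I_j(f^*)\ge c\,\omega([\psi_j]_\tau)$. If the truncation has no effect, this is the claim. Otherwise $[\psi_j]_\tau$ is $B$-Lipschitz with range of length at least $\tau$, so $\omega([\psi_j]_\tau)\ge c$. ∎

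**Lemma 5.3** *The constants $M$, $\epsilon$ and $c_0$ can be chosen so that, in either case of Theorem 5.1, $J\subset A_0$ with probability at least $1-n^{-3}$.*

**Proof** For $j\in J$, we have $|f_j'|\ge R_0/2$ on an interval of length bounded below. So $\omega(f_j)$ is bounded below. By Lemma 5.2 and (13), there is a constant $\iota>0$ such that any classifier ignoring a variable of $J$ disagrees with the Bayes rule with probability at least $\iota$. It suffices to find a classifier on the variables $A_0$ with smaller disagreement.

For exhaustive screening, Lemma 4.1(a) gives a histogram on $S$ with excess risk at most $C/M$. The family searched has at most $d^s2^{M^s}$ members. Lemma 4.2 proves the claim when $M$ is large and $r$ is small.

For greedy screening, use $f_j(x_j)=\int_0^1f_j'(t)1\{x_j>t\}\,dt$ and $\sum_ie_i=0$. At termination they give $|N^{-1}\sum_ie_if^*(x_i)|\le sB\epsilon$. This average is the empirical version of

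$$
H=\mathbb E[Yf^*]-\sum_{\text{parts }E}\frac{\mathbb E[Y1_E]\,\mathbb E[f^*1_E]}{\mathbb P(E)} .
$$

The number of parts is bounded by a constant. Each is an intersection of at most $\epsilon^{-2}$ coordinate halfspaces, and such sets have VC dimension $O_\epsilon(\log d)$. The map $(a_1,a_2,a_3)\mapsto a_1a_2/a_3$, with $0/0=0$, is Lipschitz on $\{|a_1|,|a_2|\le Ca_3\}$. So for small $r$, the VC inequality gives $H\le2sB\epsilon$ with probability at least $1-n^{-3}$.

Given the part containing $X$, draw an independent copy $X'$ from that part. Then

$$
2H=\mathbb E\big[\{m(X)-m(X')\}\{f^*(X)-f^*(X')\}\big].
$$

Let $O$ be the event $f^*(X)f^*(X')<0$. On $O$, the integrand is at least $|f^*(X)|^q/B$. Off $O$, it would be nonnegative if $m$ were replaced by $G\circ f^*$, and this replacement costs at most $Cc_0$. Therefore $\mathbb E[|f^*|^q1_O]\le C(\epsilon+c_0)$. By Lemma 4.1(a),

$$
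\mathbb P(O)\le Ct+C(\epsilon+c_0)t^{-q}\quad\text{for all }t>0.
$$

Choose $t$, and then $\epsilon$ and $c_0$, to make this less than $\iota$. The classifier that assigns to each part its more probable Bayes label has disagreement at most $\mathbb P(O)$. ∎

**Proof of Theorem 5.1** By Lemma 5.3, the good start is among those tried. It is determined by the distribution, and each of its stages uses new blocks. There are at most $\log_2n$ stages, so the blocks suffice. Different starts use the same blocks.

By Theorem 4.5 and induction, every stage of the good start begins with a valid pair. At its last stage $R<2\delta^{-4}r$. Lemmas 4.4 and 4.1(b,c) give

$$
\Delta(g,f^*)\le\Delta(f,f^*)+C\|h\|_\infty\le CR .
$$

Thus one kept function has excess risk at most $Cr^q$. The number of starts is bounded by a constant, so Lemma 4.2 gives $\mathcal E(\widehat f)\le Cr^q$. This is (12).

By Lemma 4.2 and (13), there is a constant $C_3\ge1$ with $|I_j(\widehat f)-I_j(f^*)|\le C_3r$ for all $j$. So $I_j(\widehat f)\le C_3r$ for $j\notin S$. By Lemma 5.2, $I_j(\widehat f)\ge4C_3r$ whenever $\omega(f_j)\ge C\epsilon_n$. By (2), $Nr$ exceeds a large multiple of $\log n$. Chernoff's bound, applied to the at most $s$ variables of $\widehat f$, proves both inclusions.

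The failure probabilities sum to $O(n^{-3}\log n)\le1/n$. The running time follows from Sections 4.1–4.3. ∎

## 6 Lower Bounds

In this section $B$ is at least a constant depending on $(\alpha,\theta,s)$. The first result uses the usual boundary perturbations (Mammen and Tsybakov, 1999; Castro and Nowak, 2008). It shows that (12) is optimal up to powers of $\log n$, over both $\mathcal P$ and $\mathcal P_{\rm mon}$.

**Theorem 6.1** *If $\log d\le n$, then*

$$
\inf_{\widehat f}\sup_{\mathcal P_{\rm mon}}\mathbb E\,\mathcal E(\widehat f)\ge c\left\{n^{-\frac{q\alpha}{\kappa\alpha+1}}+\Big(\frac{\log d}{n}\Big)^{q/\kappa}\right\},
$$

*where the infimum is over all estimators. For $\theta=0$, this holds already for uniform $X$ and labels flipped with probability $1/4$.*

**Proof** Let $X$ be uniform and $G(t)=\frac12\operatorname{sign}(t)|t|^\theta$. Let $a$ be small, and let $\psi$ be a function of one variable other than $x_1$, with $\psi(0)=0$, $|\psi|\le a$ and $\|\psi\|_{C^\alpha}\le B$. Put $f^*=x_1-\frac12-\psi$. Let $m=G(f^*)$ where $|x_1-\frac12|\le2a$, and $m=G(x_1-\frac12)$ elsewhere. Assumptions (A1)–(A4) hold, and $\mathbb E|m-G(f^*)|\le4a\le c_0$.

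For two choices $\psi$ and $\psi'$, the Kullback–Leibler divergence per observation is at most $Ca^\kappa\,\mathbb P(\psi\ne\psi')$. On each line in the $x_1$ direction, the two conditional excess risks of any classifier sum to at least $c|\psi-\psi'|^q$.

First let $\psi$ range over the sums of subsets of $k$ disjoint smooth bumps in $x_2$, of width $1/k$ and height $a=ck^{-\alpha}$. With $k=\lceil n^{1/(\kappa\alpha+1)}\rceil$, the quantity $na^\kappa/k$ is small. Assouad's lemma gives the lower bound $ca^q$, which is the first term.

Next take $\psi=ax_j$ for $j=2,\dots,d$, with $a^\kappa=c(\log d)/n$. Fano's inequality gives the second term for large $d$. For bounded $d$, the first term dominates. ∎

We next show that the cost of exhaustive screening reflects a real obstacle. A statistical query algorithm (Kearns, 1998) sees the distribution only through expectations of $[-1,1]$-valued functions, each reported within a tolerance $t$. The proof uses the orthogonality method of Blum et al. (1994).

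**Theorem 6.2** *Let $\theta=0$, and let $V$ be the constant from Section 3. Suppose that a statistical query algorithm with tolerance $t$ achieves excess risk at most $V/10$ with probability at least $1/2$, for every distribution in $\mathcal P$ with uniform $X$. Then it makes at least $t^2\{\frac12\binom ds-1\}$ queries in the worst case.*

**Proof** For $|S|=s$, let $m_S=W_S-2/3$. This function has the sign of $f_S$ and satisfies $1/3\le|m_S|\le1$, so it defines a member of $\mathcal P$. Answer every query according to the reference distribution with $m=-2/3$.

Under $m_S$, the expectation of a query $\varphi$ differs from the reference answer by

$$
\mathbb E\big[W_S(X)\{\varphi(X,1)-\varphi(X,-1)\}/2\big].
$$

The functions $W_S$ are orthogonal and have $L_2$ norm at most one. By Bessel's inequality, each answer is invalid for at most $t^{-2}$ sets $S$.

For $S\ne S'$, the sets $D_S$ and $D_{S'}$ intersect in volume at most $V/4$, so they differ on volume at least $3V/2$. Excess risk at most $V/10$ implies disagreement at most $3V/10$. One output therefore succeeds for at most one $S$. With $k$ queries and a uniformly random $S$, the success probability is at most $(kt^{-2}+1)/\binom ds$. ∎

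## 7 Conclusions

A nondegenerate sparse additive decision boundary can be learned in polynomial time at its minimax rate, up to powers of $\log n$, without a smooth model for the class probability. As in sparse additive regression, the rate is the sum of a one-dimensional estimation term and a variable selection term. The only step whose cost can be superlinear in $d$ is the initial search for the strongest variables, and an approximately monotone link makes that step linear too.

The result concerns fixed $s$ and known $\alpha$, $\theta$ and $B$. Its constants grow very rapidly with $s$, and we do not claim that the algorithm is practical as written. The proof uses the nondegeneracy in (A2) and both inequalities in (A4), so it does not cover the general one-sided Tsybakov condition.
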